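\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HP}{\lambda_{\mathrm{HP}}}

\begin{document}

\title{A Short Proof that Marked Hawkes Processes\\ Have Multivariate Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marked Hawkes processes describe clustered events that carry a magnitude, a location or a type. Davis, Kresin, Baeumer and Wang proved that, along a fixed realisation, the conditional intensity of such a process can be approximated in $L^1$ by that of an unmarked multivariate Hawkes process. This paper proves their theorem with one identity and one inequality. The mark space is divided into nearest-point cells, with the observed marks among the centres. The multivariate intensity then equals the marked intensity evaluated at the nearest centre, so the history contributes no error. The original continuity hypotheses on the productivity and the time kernel are not needed. When they do hold, the same construction gives a single representation for all realisations and preserves stationarity.
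\end{abstract}

\section{Introduction}
The self-exciting process of Hawkes \cite{Hawkes1971} is a standard model for aftershocks \cite{Ogata1988}, crime \cite{Mohler2011} and other events that trigger their own recurrence. Such events usually have marks, and the distribution of the next mark may depend on the past. This dependence can be modelled by sorting the marks into finitely many cells and letting the cells excite one another. Davis, Kresin, Baeumer and Wang \cite{DKBW} call the result a multivariate representation. Their main theorem \cite[Theorem 3.2]{DKBW} states that it can reproduce the conditional intensity of a non-separable marked Hawkes process to any accuracy in $L^1$.

Two lines of work are close to this theorem. The first concerns exact representation. Bacry and Muzy \cite{BacryMuzy} observe that a marked Hawkes process with piecewise constant mark functions is an unmarked Hawkes process of higher dimension, and base an estimation method on this fact. The second concerns approximation by averaging over cells. Baars, Laeven and Mandjes \cite{BLM} use averaging and a coupling to obtain graphon Hawkes processes on compact Euclidean sets as limits of multivariate processes, and Uda and Koyama \cite{UK} bound the error that averaging causes in the first two moments. These results compare processes or their moments, whereas the theorem of \cite{DKBW} compares intensities along a common history.

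The only earlier proof of that theorem known to us, in \cite[Appendix A]{DKBW}, also averages. It begins with a lemma on the uniform continuity of the mean background density and the mean excitation. It then finds cells on which both of these and the time kernel are nearly constant, averages over cells and pairs of cells, and bounds three error terms separately.

\subsection{Our contribution}
We avoid approximating the history at all. A realisation has finitely many marks, and we make each of them the centre of its own cell. The type of a past event then determines its mark, so its productivity and time kernel are reproduced exactly. Only the mark at which the intensity is evaluated gets rounded, and the cost of this is one application of the triangle inequality. The resulting proof of Theorem \ref{thm:existence} needs no lemma, no averaging and no splitting of the error. It gives an explicit bound and drops the continuity hypotheses on the productivity, the kernel and the kernel parameter.

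The model and the theorem are due to \cite{DKBW}. Rounding to the nearest point of a finite set is the usual Voronoi quantisation \cite{GrafLuschgy}, and replacing a kernel by its values at nodes goes back at least to Nystr\"om \cite{Nystrom}. What we add is the choice of centres and the identity \eqref{eq:identity} that follows from it.

Section \ref{sec:notation} describes the two models. Section \ref{sec:results} gives the proof, followed by three supplements on which it does not depend. Section \ref{sec:conclusion} concludes, and the appendices contain the proofs of the last two supplements.

\section{Background on Marked and Multivariate Hawkes Processes}\label{sec:notation}
We work in the setting of \cite{DKBW}. The mark space $(\M,d)$ is a compact metric space with a finite Borel measure $\mu$. A realisation is a list of events $(t_\ell,M_\ell)\in[0,\infty)\times\M$, of which a finite number $N(T)$ occur before time $T$. The history $\HH_t$ consists of the events before time $t$.

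Every open ball is taken to have positive measure, as the definition of the conditional intensity in \cite[Equation (1)]{DKBW} presupposes. This loses nothing. Otherwise we work on the support of $\mu$, which is compact and almost surely contains every mark, and attach its null complement to any one cell.

Let $(\I_1,\mathcal F_1,\Pb_1)$ and $(\I_2,\mathcal F_2,\Pb_2)$ be probability spaces. For $k=1,2$, let $f_k(\cdot\,;\omega)$, $\omega\in\I_k$, be a random probability density with respect to $\mu$. Let $\xi(m;\omega)$, $\omega\in\I_2$, be the random productivity of a mark $m$. These functions are jointly measurable. Given an immigration rate $\Lambda>0$, put
\[
b(M)=\Lambda\int_{\I_1}f_1(M;\omega)\,d\Pb_1(\omega),\qquad
h(M,m)=\int_{\I_2}f_2(M;\omega)\,\xi(m;\omega)\,d\Pb_2(\omega).
\]
The marked Hawkes process of \cite[Equation (9)]{DKBW} has conditional intensity
\begin{equation}\label{eq:target}
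\HP(t,M|\HH_t)=b(M)+\sum_{\ell:t_\ell<t}h(M,M_\ell)\,g\bigl(t-t_\ell;\beta(M_\ell)\bigr),
\end{equation}
where $g(\cdot\,;\beta)$ is a probability density on $(0,\infty)$ for each value of $\beta$. The model requires the integrals above to exist, and also the mean productivity, which appears in its ground intensity. Thus
\[
\bar\xi(m)=\int_{\I_2}|\xi(m;\omega)|\,d\Pb_2(\omega)<\infty\qquad(m\in\M).
\]

A multivariate representation is built on Borel sets $A_1,\dots,A_K$ with the following properties:
\begin{itemize}
\item[P1.] there are finitely many of them,
\item[P2.] they are pairwise disjoint,
\item[P3.] they cover $\M$, and
\item[P4.] each has positive measure.
\end{itemize}
An event has type $j$ if its mark lies in $A_j$. For $\theta=(\lambda_{0i},\alpha_{ij},\beta_{ij})_{1\le i,j\le K}$, the representation has intensity
\begin{equation}\label{eq:model}
\lambda_\theta(t,M|\HH_t)=\lambda_{0i}+\sum_{j=1}^K\ \sum_{\ell:\,t_\ell<t,\ M_\ell\in A_j}\alpha_{ij}\,g(t-t_\ell;\beta_{ij}),\qquad M\in A_i.
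\end{equation}
Both intensities are evaluated on the same history, which we omit from the notation when it is clear. The rates and amplitudes constructed below are nonnegative whenever $\xi$ is.

\section{Results}\label{sec:results}
We start with a case in which the representation is exact, and then carry that exactness over to the history of a general process.

\subsection{The special case of Finitely Many Marks}

\begin{example}\label{ex:finite}
Suppose that $\M=\{x_1,\dots,x_K\}$. Take $A_i=\{x_i\}$ and
\begin{equation}\label{eq:parameters}
\lambda_{0i}=b(x_i),\qquad \alpha_{ij}=h(x_i,x_j),\qquad \beta_{ij}=\beta(x_j).
\end{equation}
An event of type $j$ has mark $x_j$, so \eqref{eq:target} and \eqref{eq:model} agree term by term. This is a version of the observation in \cite{BacryMuzy}.
\end{example}

Whatever the mark space, only finitely many marks are observed before time $T$. The same parameters can therefore be used in general.

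\subsection{Non-separable Point Processes}
The families $\{f_k(\cdot\,;\omega)\}_{\omega\in\I_k}$, $k=1,2$, are equicontinuous on the compact space $\M$ exactly when
\[
w(\delta)=\sup\bigl\{|f_k(M;\omega)-f_k(M';\omega)|:\ k=1,2,\ \omega\in\I_k,\ d(M,M')\le\delta\bigr\}
\]
tends to $0$ with $\delta$. Theorem 3.2 of \cite{DKBW} is the following statement under three further hypotheses: $\xi$ is equicontinuous, $g(t;\beta)$ is uniformly continuous in $\beta$, and $\beta(M)$ is continuous in $M$.

\begin{theorem}[Existence]\label{thm:existence}
Let $\HP$ be given by \eqref{eq:target}, with $f_1$ and $f_2$ equicontinuous. Fix $T>0$, a realisation and $\epsilon>0$. Then there are sets $A_1,\dots,A_K$ satisfying P1--P4 and a parameter vector $\theta$ for which
\[
\norm{\HP-\lambda_\theta}_{L^1([0,T]\times\M)}<\epsilon.
\]
\end{theorem}

\begin{proof}
Let $\delta>0$. By compactness $\M$ has a $\delta$-net, that is, a finite subset within distance $\delta$ of every point. Add the observed marks $M_1,\dots,M_{N(T)}$ to it, and list its distinct points as $x_1,\dots,x_K$. Let $q(M)$ be the point of the net nearest to $M$, with ties going to the smallest index. The Borel sets $A_i=q^{-1}(x_i)$ partition $\M$, and $A_i$ contains a ball about $x_i$, so P1--P4 hold.

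Define $\theta$ by \eqref{eq:parameters}. Every observed mark belongs to the net, so an event of type $j$ has mark exactly $x_j$. Comparing \eqref{eq:model} with \eqref{eq:target} gives
\begin{equation}\label{eq:identity}
\lambda_\theta(t,M)=\HP\bigl(t,q(M)\bigr)\qquad(0\le t\le T,\ M\in\M).
\end{equation}
Replacing $M$ by $q(M)$ changes $f_1$ and $f_2$ by at most $w(\delta)$, and hence
\begin{equation}\label{eq:pointwise}
\bigl|\HP(t,M)-\HP(t,q(M))\bigr|\le w(\delta)\Bigl(\Lambda+\sum_{\ell:t_\ell<t}\bar\xi(M_\ell)\,g\bigl(t-t_\ell;\beta(M_\ell)\bigr)\Bigr).
\end{equation}
Since each $g(\cdot\,;\beta)$ is a probability density, integration yields
\begin{equation}\label{eq:bound}
\norm{\HP-\lambda_\theta}_{L^1([0,T]\times\M)}\le w(\delta)\,\mu(\M)\Bigl(\Lambda T+\sum_{\ell=1}^{N(T)}\bar\xi(M_\ell)\Bigr).
\end{equation}
The factor multiplying $w(\delta)$ is finite and does not depend on $\delta$, so the right side is less than $\epsilon$ for small $\delta$.
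\end{proof}

\begin{example}
Let $\M=[0,1]$ with Lebesgue measure, and let $f_1,f_2$ be $L$-Lipschitz for every $\omega$. Take as centres the observed marks and the midpoints of $r$ equal subintervals. Then $K\le r+N(T)$, and by \eqref{eq:bound} the error is at most
\[
\frac{L}{2r}\Bigl(\Lambda T+\sum_{\ell=1}^{N(T)}\bar\xi(M_\ell)\Bigr),
\]
whatever the time kernel. This includes gamma kernels $g(s;\beta)=s^{\beta-1}e^{-s}/\Gamma(\beta)$ with a mark-dependent shape $\beta\in(0,1)$. Two such kernels with different shapes have an unbounded difference, so the uniform comparison of kernels in \cite[Appendix A]{DKBW} does not apply to them.
\end{example}

The remaining continuity hypothesis can also be removed, by averaging over the cell in place of evaluating at its centre.

\begin{proposition}\label{prop:measurable}
Theorem \ref{thm:existence} holds without the equicontinuity of $f_1$ and $f_2$.
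\end{proposition}

\begin{proof}
Keep the same cells and the same $\beta_{ij}$, and let $P$ replace a function on $\M$ by its $\mu$-average on each cell. Let $\lambda_{0i}$ and $\alpha_{ij}$ be the averages over $A_i$ of the integrable functions $b$ and $h(\cdot,x_j)$. Then \eqref{eq:identity} becomes $\lambda_\theta(t,\cdot)=P\HP(t,\cdot)$, so the error is at most
\[
T\norm{b-Pb}_{L^1(\mu)}+\sum_{\ell=1}^{N(T)}\norm{h(\cdot,M_\ell)-Ph(\cdot,M_\ell)}_{L^1(\mu)}.
\]
The cells have diameter at most $2\delta$, so $P\varphi\to\varphi$ uniformly as $\delta\to0$ for continuous $\varphi$. Since $P$ is a contraction of $L^1(\mu)$ and continuous functions are dense, $P\varphi\to\varphi$ in $L^1(\mu)$ for all integrable $\varphi$. Each of the finitely many terms therefore tends to $0$.
\end{proof}

\subsection{Uniformity and Stationarity}
The cells above depend on the observed marks, as the statement of \cite[Theorem 3.2]{DKBW} allows. Those in the original proof depend on the realisation only through $N(T)$. Under the original hypotheses our construction has this feature too, because any fine enough net will do. By the \emph{representation on a net} we mean its nearest-point cells together with the parameters \eqref{eq:parameters}.

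\begin{theorem}[Uniformity]\label{thm:uniform}
Suppose that $f_1,f_2,\xi$ are equicontinuous and that $m\mapsto g(s;\beta(m))$ is continuous for every $s>0$. Given $\epsilon>0$, there is a $\delta>0$ such that the representation on any $\delta$-net satisfies
\[
\norm{\HP-\lambda_\theta}_{L^1([0,T]\times\M)}\le\epsilon\,\bigl(T+N(T)\bigr)
\]
for all $T>0$ and all realisations.
\end{theorem}

\begin{proof}[Proof Sketch]
Move each observed mark to its nearest centre. This leaves $\lambda_\theta$ unchanged and changes $\HP$ by a small amount per event, after which \eqref{eq:bound} applies. Appendix \ref{app:uniform} gives the details.
\end{proof}

Our parameters differ from those of \cite{DKBW}, so we check that they also preserve stationarity. Suppose that $\xi\ge0$, and define
\[
B\varphi(m)=\int_\M\varphi(M)\,h(M,m)\,d\mu(M),\qquad v=\sum_{n\ge0}B^n1.
\]
In the branching description of the process \cite{HawkesOakes}, $v(m)$ is the mean size of the cluster started by an event with mark $m$. Call the process \emph{subcritical} if $v$ is bounded. If $\xi$ does not depend on $\omega$, then
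\[
v=1+\xi\sum_{n\ge0}I^n,\qquad I=\int_\M\int_{\I_2}f_2(M;\omega)\,\xi(M)\,d\Pb_2(\omega)\,d\mu(M).
\]
In that case subcriticality is the condition $I<1$, which expresses stationarity of the target in \cite[Theorem 3.3]{DKBW}.

\begin{theorem}[Stationarity]\label{thm:stationary}
Suppose that $f_1,f_2,\xi$ are equicontinuous, that $\xi\ge0$, and that the marked process is subcritical. For all small enough $\delta$, the representation on any $\delta$-net has a stationary version.
\end{theorem}

\begin{proof}[Proof Sketch]
The equation $Bv=v-1$ survives rounding with an error of at most $1/2$. The mean offspring matrix of the representation therefore contracts the norm with weights $v(x_i)$. Appendix \ref{app:stationary} gives the details.
\end{proof}

\begin{remark}
Theorem \ref{thm:stationary} allows a random productivity. This is the case conjectured after Theorem 3.3 of \cite{DKBW}, here obtained for the parameters \eqref{eq:parameters} and with stationarity of the target read as subcriticality. A related stability bound for cell-averaged kernels on Euclidean sets is \cite[Lemma 2]{BLM}.
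\end{remark}

\section{Conclusion}\label{sec:conclusion}
Once the observed marks are among the centres of the cells, the multivariate representation is the marked intensity with its argument rounded, and the approximation theorem of \cite{DKBW} follows from one estimate. Continuity of the productivity and of the time kernel is used only to choose the cells before seeing the data and, for the productivity, to preserve stationarity. The identifiability result \cite[Theorem 3.5]{DKBW} concerns the family \eqref{eq:model} on a fixed partition and does not depend on how the approximation is constructed.

Theorem \ref{thm:existence} uses a cell for each distinct observed mark, which is too many for estimation. It would be useful to know how a fixed number of centres should be placed when the parameters must also be fitted.

\appendix

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}
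\begin{proof}
For $m\in\M$, regard $\psi_m(\omega,s)=\xi(m;\omega)\,g(s;\beta(m))$ as an element of $L^1(\Pb_2\otimes ds)$. Its norm is $\bar\xi(m)$, and
\begin{multline*}
\norm{\psi_{m'}-\psi_m}\le\sup_\omega|\xi(m';\omega)-\xi(m;\omega)|\\
+\bar\xi(m)\int_0^\infty\bigl|g(s;\beta(m'))-g(s;\beta(m))\bigr|\,ds.
\end{multline*}
As $m'\to m$, the first term tends to $0$ by equicontinuity. The second does so by Scheff\'e's theorem \cite{Scheffe}: probability densities that converge pointwise to a probability density converge in $L^1$. By compactness, $C=\max_m\bar\xi(m)$ is finite and
\[
u(\delta)=\sup_{d(m,m')\le\delta}\norm{\psi_{m'}-\psi_m}\longrightarrow0\qquad(\delta\to0).
\]

Take any $\delta$-net, and let $\HH^q$ be the history obtained by replacing each $M_\ell$ by $q(M_\ell)$. Since $f_2(\cdot\,;\omega)$ integrates to one, Tonelli's theorem gives
\[
\norm{\HP(\cdot|\HH)-\HP(\cdot|\HH^q)}_{L^1([0,T]\times\M)}\le\sum_{\ell=1}^{N(T)}\norm{\psi_{M_\ell}-\psi_{q(M_\ell)}}\le u(\delta)N(T).
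\]
No event has changed type, so $\lambda_\theta(\cdot|\HH)=\lambda_\theta(\cdot|\HH^q)$. All marks of $\HH^q$ lie in the net, so \eqref{eq:identity}--\eqref{eq:bound} hold for $\HH^q$. Therefore
\[
\norm{\HP(\cdot|\HH)-\lambda_\theta(\cdot|\HH)}_{L^1([0,T]\times\M)}\le u(\delta)N(T)+w(\delta)\mu(\M)\bigl(\Lambda T+CN(T)\bigr).
\]
Choose $\delta$ so that $u(\delta)+w(\delta)\mu(\M)(\Lambda+C)\le\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:stationary}}\label{app:stationary}
\begin{proof}
A linear multivariate Hawkes process with constant background rates and nonnegative kernels has a stationary version if the matrix of the integrals of its kernels has spectral radius less than one \cite[Theorem 7]{BremaudMassoulie}. The intensity of component $i$ of the representation is the integral of \eqref{eq:model} over $A_i$, so this matrix is $G_{ij}=\mu(A_i)\,h(x_i,x_j)$.

Let $V=\sup v$. Then $1\le v\le V$, $\bar\xi=B1\le V$, and $v=1+Bv$ by monotone convergence. The last equation gives
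\[
|v(m)-v(m')|\le V\sup_\omega|\xi(m;\omega)-\xi(m';\omega)|,
\]
so $v$ has a modulus of continuity $\eta(\delta)$ that tends to $0$ with $\delta$. For any $\delta$-net and any $M\in\M$,
\[
v(q(M))\,h(q(M),x_j)\le\bigl(v(M)+\eta(\delta)\bigr)h(M,x_j)+V\,w(\delta)\,\bar\xi(x_j).
\]
Integrating over $M$ and using $Bv=v-1$, we obtain
\[
\sum_{i=1}^K v(x_i)\,G_{ij}\le v(x_j)-1+V\bigl(\eta(\delta)+V\mu(\M)w(\delta)\bigr).
\]
For small $\delta$ the right side is at most $v(x_j)-\frac12\le\bigl(1-\frac1{2V}\bigr)v(x_j)$. Hence $G$ has operator norm at most $1-\frac1{2V}$ for the norm $z\mapsto\sum_i v(x_i)|z_i|$, and its spectral radius is less than one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM}
J.~Baars, R.~J.~A. Laeven, and M.~Mandjes.
Spatiotemporal Hawkes processes with a graphon-induced connectivity structure.
arXiv:2409.16903, 2024.

\bibitem{BacryMuzy}
E.~Bacry and J.-F. Muzy.
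First- and second-order statistics characterization of Hawkes processes and non-parametric estimation.
\emph{IEEE Transactions on Information Theory}, 62(4):2184--2202, 2016.

\bibitem{BremaudMassoulie}
P.~Br\'emaud and L.~Massouli\'e.
Stability of nonlinear Hawkes processes.
\emph{The Annals of Probability}, 24(3):1563--1588, 1996.

\bibitem{DKBW}
L.~Davis, C.~Kresin, B.~Baeumer, and T.~Wang.
Multivariate representations of univariate marked Hawkes processes.
arXiv:2407.03619, 2024.

\bibitem{GrafLuschgy}
S.~Graf and H.~Luschgy.
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem{Hawkes1971}
A.~G. Hawkes.
Spectra of some self-exciting and mutually exciting point processes.
\emph{Biometrika}, 58(1):83--90, 1971.

\bibitem{HawkesOakes}
A.~G. Hawkes and D.~Oakes.
A cluster process representation of a self-exciting process.
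\emph{Journal of Applied Probability}, 11(3):493--503, 1974.

\bibitem{Mohler2011}
G.~O. Mohler, M.~B. Short, P.~J. Brantingham, F.~P. Schoenberg, and G.~E. Tita.
Self-exciting point process modeling of crime.
\emph{Journal of the American Statistical Association}, 106(493):100--108, 2011.

\bibitem{Nystrom}
E.~J. Nystr\"om.
\"Uber die praktische Aufl\"osung von Integralgleichungen mit Anwendungen auf Randwertaufgaben.
\emph{Acta Mathematica}, 54:185--204, 1930.

\bibitem{Ogata1988}
Y.~Ogata.
Statistical models for earthquake occurrences and residual analysis for point processes.
\emph{Journal of the American Statistical Association}, 83(401):9--27, 1988.

\bibitem{Scheffe}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{The Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem{UK}
T.~Uda and S.~Koyama.
Spatio-temporal coarse-grained Hawkes processes.
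arXiv:2610.01151, 2026.

\end{thebibliography}

\end{document}
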